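# A short proof of the upper bound on the silhouette width

Claude

*Autonomous unpublished manuscript*

## Abstract

The silhouette width of a data point compares its mean dissimilarity to its own cluster with its mean dissimilarity to the nearest other cluster. Sträng and Dinh determined the largest width that a given point can have, and deduced a data-dependent upper bound on the average silhouette width (ASW). Their proof estimates the two means separately. We show that one estimate suffices: the total dissimilarity of a point is the same under every clustering, so the estimate for the first mean forces the one for the second. The resulting proof has one displayed inequality and no auxiliary lemma, and it covers minimum cluster size constraints at no extra cost. It also gives an exact expression for the amount by which a positive silhouette width misses its bound.

## 1. Introduction

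A clustering of unlabeled data must be judged from the data alone. A standard tool for this purpose is the silhouette width of Rousseeuw [1], which scores each point between $-1$ and $1$. Its mean over the dataset, the ASW, scores the whole partition.

The best ASW that a dataset allows may be far below 1. Sträng and Dinh [2] quantified this by finding the largest possible width of each point and averaging these maxima. Their argument has two branches. One bounds the within-cluster mean from below, using the smallest dissimilarities of the point. The other bounds the nearest-cluster mean from above, by pooling the other clusters through a lemma on partitions and comparing the pool with the largest dissimilarities. This suggests the following question.

> *Question: Does the upper bound require two separate estimates, or does one of them imply the other?*

Our contributions are the following.

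- We derive the second estimate from the first by adding up one row of the dissimilarity matrix in two ways. This proves the result of [2] under its original hypotheses, including the constrained version.
- We use the slack in the same count to show that, for almost every dissimilarity matrix, no clustering with three or more clusters attains the bound at any point.

Section 2 discusses earlier work and Section 3 fixes the definitions. The proof is in Section 4. Section 5 compares it with the original and examines the slack, and Section 6 concludes.

## 2. Related work

The closest work is [2]. The bound, its constrained and macro-averaged forms, the clustering that shows pointwise sharpness, and the algorithm all come from that paper. Its Lemma 1 and Proposition 1 form the only earlier proof of which we are aware.

*Optimization, aggregation and estimation.* Van der Laan, Pollard and Bryan [3] and Batool and Hennig [4] maximize the ASW by local search, which bounds the optimum from below. Other ways of aggregating the widths are studied in [5,6]. Sarpe et al. [7] estimate the widths of a given clustering by sampling.

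*Fixed totals.* Trading a within-group quantity against a between-group quantity with a fixed sum is an old idea, familiar from the analysis of variance. It also appears in the study of income inequality. Zenga's inequality curve [8] is one minus the ratio of the lower mean of a distribution to its upper mean. Since the total is fixed, the curve can be expressed through the Lorenz curve alone [9]. The quantity $1-q(i,\Delta,k)$ below is, for $k\ge2$, a point on the Zenga curve of the dissimilarities of $i$. Our proof applies the fixed-total idea to the silhouette, but uses no result from this literature.

## 3. Preliminaries

We adopt the setting of [2]. The data points are $1,\dots,n$, where $n\ge4$.

**Definition 1** (Dissimilarity matrix). A **dissimilarity matrix** is a symmetric matrix $\Delta\in\mathbb R^{n\times n}$ with non-negative entries, zero diagonal and no zero row.

**Definition 2** (Clustering). A **clustering** $\mathcal C_K=\{C_1,\dots,C_K\}$ is a partition of $\{1,\dots,n\}$ into $K\ge2$ non-empty clusters. For an integer $1\le m\le\lfloor n/2\rfloor$, it is **$m$-admissible** if every cluster has at least $m$ points.

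In particular, every clustering is 1-admissible.

**Definition 3** (Silhouette). For $i\in C_I$ with $|C_I|\ge2$, put

$$a(i):=\frac1{|C_I|-1}\sum_{j\in C_I\setminus\{i\}}\Delta_{ij},\qquad b(i):=\min_{J\ne I}\frac1{|C_J|}\sum_{j\in C_J}\Delta_{ij}.$$

The **silhouette width** of $i$ is

$$s(i):=\frac{b(i)-a(i)}{\max\{a(i),b(i)\}},$$

with the convention $s(i):=0$ when $|C_I|=1$ or $a(i)=b(i)=0$. The **average silhouette width** is $\mathrm{ASW}(\mathcal C_K,\Delta):=\frac1n\sum_{i=1}^n s(i)$.

## 4. A row-sum proof of the upper bound

A clustering only distributes the sum of row $i$ among the clusters. The more of this sum the cluster of $i$ takes, the less remains for the others. To state the bound that results, write $\hat\Delta_{i1}\le\dots\le\hat\Delta_{i,n-1}$ for the off-diagonal entries of row $i$, listed with multiplicity.

**Definition 4** ($k$-quotient [2]). Fix a point $i$. For $2\le k\le n-1$, let

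$$L_k:=\frac1{k-1}\sum_{j=1}^{k-1}\hat\Delta_{ij},\qquad U_k:=\frac1{n-k}\sum_{j=k}^{n-1}\hat\Delta_{ij}.$$

Here $U_k>0$, because the largest entry of the row is positive. The **$k$-quotient** is $q(i,\Delta,k):=L_k/U_k$. We also set

$$q(i,\Delta,1):=1,\qquad f_m(i,\Delta):=\min_{m\le k\le n-m}q(i,\Delta,k).$$

The case $m=1$ of the next statement is Proposition 1 of [2], where $f_1$ is written $f$.

**Proposition 1** (Sträng and Dinh). *If $i$ lies in a cluster of size $k$ of an $m$-admissible clustering, then*

$$s(i)\le1-q(i,\Delta,k)\le1-f_m(i,\Delta).$$

**Proof.** The second inequality holds because $m\le k\le n-m$. Since the row is sorted, $q(i,\Delta,k)\le1$, so for the first we may assume $s(i)>0$. Then $k\ge2$ and $s(i)=1-a(i)/b(i)$.

Add up row $i$ in sorted order, and then cluster by cluster. By the definition of $b(i)$, each cluster $C_J$ not containing $i$ contributes at least $|C_J|\,b(i)$, so

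$$(k-1)L_k+(n-k)U_k=\sum_{j\ne i}\Delta_{ij}\ \ge\ (k-1)\,a(i)+(n-k)\,b(i).\tag{1}$$

No $k-1$ off-diagonal entries average less than the $k-1$ smallest, so $a(i)\ge L_k$. Now (1) forces $b(i)\le U_k$, and hence $s(i)\le1-L_k/U_k$. □

Averaging over $i$ shows that every $m$-admissible clustering, and in particular an optimal one, satisfies

$$\mathrm{ASW}(\mathcal C_K,\Delta)\le \mathtt{UB}_m(\Delta):=1-\frac1n\sum_{i=1}^nf_m(i,\Delta).\tag{2}$$

For $m=1$ this is the global bound of [2], and for $m>1$ it is the constrained bound.

The pointwise bound is attained by the clustering given in [2]. Choose $k\in\{m,\dots,n-m\}$ with $q(i,\Delta,k)=f_m(i,\Delta)$. Let one cluster consist of $i$ and $k-1$ points nearest to it, breaking ties arbitrarily, and let the other be its complement. This clustering is $m$-admissible. If $k=1$, then $s(i)=0$. If $k\ge2$, then $a(i)=L_k\le U_k=b(i)$. In both cases $s(i)=1-f_m(i,\Delta)$.

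**Remark.** For the partition with a single cluster, $b(i)$ is undefined. If its widths are taken to be 0, the bounds still hold, since $f_m\le1$.

### 4.1. Algorithm

The bound is evaluated as in [2]. After row $i$ is sorted, one pass produces its prefix sums $P_t=\sum_{j\le t}\hat\Delta_{ij}$ and its total $T$. For $k\ge2$,

$$q(i,\Delta,k)=\frac{n-k}{k-1}\cdot\frac{P_{k-1}}{T-P_{k-1}}$$

then takes a constant number of operations. Each row costs $O(n\log n)$ operations, so (2) costs $O(n^2\log n)$.

### 4.2. Extension to the macro-averaged silhouette

The macro-averaged silhouette [5] is $\sum_iw_is(i)$, where $w_i=1/(K|C_I|)$ for $i\in C_I$. Its bound in [2] is deduced from Proposition 1 just as it is there. Put $u_i=1-f_m(i,\Delta)$. The rearrangement inequality [10, Theorem 368] states that the scalar product of two real sequences is largest when both are arranged in increasing order. Denoting these arrangements by $w_{(r)}$ and $u_{(r)}$, we obtain for every $m$-admissible clustering

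$$\sum_{i=1}^nw_is(i)\le\sum_{i=1}^nw_iu_i\le\sum_{r=1}^nw_{(r)}u_{(r)}.$$

The right-hand side depends on the clustering only through its cluster sizes.

## 5. Discussion

Nothing in this section is needed for the results above.

### 5.1. Comparison with the original proof

Both proofs finish by combining $a(i)\ge L_k$ with $b(i)\le U_k$. In [2], the second inequality is established independently of the first, through the pooled mean $M$ of the dissimilarities from $i$ to all points outside its cluster. Here it is a consequence of the first. Table 1 lists the steps.

**Table 1.** Steps in the two proofs.

| Step | Proof in [2] | Section 4 |
|---|---|---|
| The bound is non-negative | Contradiction argument at $k=2$ | Read from the ordering, for every $k$ |
| $a(i)\ge L_k$ | Comparison with the smallest entries | The same |
| $M\le U_k$ | Comparison with the largest entries | Not needed |
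| Treatment of the other clusters | $b(i)\le M$, by a separate lemma on convex combinations | The definition of $b(i)$, summed in (1) |

### 5.2. The slack in the bound

The proof makes two estimates, namely $a(i)\ge L_k$ and (1), so their slacks account for everything it loses. For $i\in C_I$ with $k=|C_I|\ge2$, let $T$ be the sum of row $i$. The slack in (1) is

$$R:=\sum_{J\ne I}\Big(\sum_{j\in C_J}\Delta_{ij}-|C_J|\,b(i)\Big)\ge0.$$

It vanishes exactly when all other clusters have the same mean dissimilarity to $i$, which is automatic for $K=2$.

**Proposition 2.** *If $i$ lies in a cluster of size $k$ and $s(i)>0$, then*

$$1-q(i,\Delta,k)-s(i)=\frac{T\,\big(a(i)-L_k\big)+L_kR}{(n-k)\,U_k\,b(i)}.\tag{3}$$

**Proof.** The left-hand side equals $\big(a(i)U_k-L_kb(i)\big)/\big(U_kb(i)\big)$. Multiply the numerator and the denominator by $n-k$. In the numerator, substitute $(n-k)U_k=T-(k-1)L_k$ and $(n-k)b(i)=T-(k-1)a(i)-R$. The terms $(k-1)a(i)L_k$ cancel, leaving (3). □

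For example, take the clusters $\{0,1\}$, $\{4,5\}$, $\{10,11\}$ on the real line, and let $i$ be the point at 0. Then $a(i)=L_2=1$, $b(i)=9/2$, $U_2=15/2$ and $R=12$. The width is $7/9$, its bound is $13/15$, and both sides of (3) equal $4/45$.

**Corollary 1.** *Suppose that the entries above the diagonal of $\Delta$ are linearly independent over $\mathbb Q$. Then every $m$-admissible clustering with $K\ge3$ satisfies $s(i)<1-f_m(i,\Delta)$ for all $i$.*

**Proof.** The off-diagonal entries of row $i$ are positive and distinct, so $0<L_k<U_k$ for $2\le k\le n-1$. Taking $k=n-m\ge2$ gives $f_m(i,\Delta)<1$, which settles the case $s(i)\le0$. Suppose $s(i)>0$. There are two clusters not containing $i$, and by linear independence their mean dissimilarities to $i$ differ. Thus $R>0$, and the right-hand side of (3) is positive. □

The hypothesis fails only on a countable union of hyperplanes, so it holds for Lebesgue-almost every dissimilarity matrix. For such a matrix, equality in (2) is possible only with two clusters. This agrees with Table 2 of [2], where the bound is met only on the synthetic dataset with $K=2$.

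## 6. Summary

### 6.1. Limitations

*Size of the simplification.* The original proof is already short and elementary, so the saving is modest. We keep its final step and shorten the route to it. The averaging behind its lemma remains, as the summation over clusters in (1).

*Tightness.* The value of the bound is unchanged, and (2) need not be attained. Formula (3) concerns a given clustering. It does not estimate the distance between $\mathtt{UB}_1(\Delta)$ and the optimal ASW, a problem raised in [2].

### 6.2. Conclusion

The Sträng–Dinh bound follows from adding up a row of the dissimilarity matrix in two ways and making one comparison with its smallest entries. The same count handles the global and constrained bounds together. It also identifies the two sources of slack at a given cluster size: the cluster of a point may omit some of its nearest neighbors, and the other clusters may lie at unequal mean dissimilarities from it.
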